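# ASYMPTOTIC OPTIMALITY OF SCALAR QUANTIZERS DESIGNED BY REMOVING GAUSSIAN NOISE: A SIXTH MOMENT THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let Gaussian noise be removed from a source in small steps, and let an N-level quantizer be moved downhill after each step to a local minimum of the mean square distortion. How good is the quantizer that remains when the noise is gone? For each fixed N ≥ 2, its distortion can exceed the optimum by an arbitrarily large factor. Nevertheless, for every scalar source with a finite sixth moment and a nonzero absolutely continuous part, this factor tends to one when first the step size tends to zero and then N tends to infinity. No moment condition of smaller order suffices. Nonasymptotic bounds are also given for vector sources with a finite second moment.

## I. INTRODUCTION AND PRELIMINARIES

Let $X$ be a source and $Z$ an independent noise, and consider $W_a=(1-a)X+aZ$ as $a$ decreases from 1 to 0. If a quantizer is carried along this path by descent from one local minimum to the next, how far from optimal can it be at the end? The procedure was proposed by Linde, Buzo and Gray [11], who conjectured that it leads to a global optimum. Abaya and Wise [1] proved that if the intermediate quantizers are globally optimal, then so are their limits. For mean square distortion they need only second moments. Their theorem does not say what happens when the intermediate quantizers are merely locally optimal, which is the most that a descent method can be expected to supply.

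A log-concave scalar density has only one locally optimal quantizer [7,9]. In general, however, local optimality guarantees very little. For the uniform distribution on $[0,1]\cup[3,4]$, one level at $3.5$ together with the optimal $N-1$ levels for $[0,1]$ is a local minimum, and its distortion exceeds $1/24$ for every $N\ge2$. Good scalar quantizers can be found by other means, such as dynamic programming [2] or companding [5,15]. For the noise procedure itself, we know of no earlier distortion guarantee that dispenses with global optimality of the intermediate quantizers.

We take $Z$ to be Gaussian and the distortion to be mean square error. The conjecture is then false for every $N\ge2$. It is true in the limit of many levels for every nonsingular scalar source with $EX^6<\infty$, whatever gaps, atoms or modes the source may have. The sixth moment cannot be replaced by the expectation of any function of smaller order.

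Informally, the exponent arises as follows. A distant cluster of probability about $N^{-3}$ may be left with a single level as the noise recedes. If its distance and width are of order $R$, it costs $N^{-3}R^2$. This reaches the optimal order $N^{-2}$ when the probability of the cluster is $R^{-6}$.

Several ingredients come from earlier work. The heat equation was used to follow the value of a local minimum under Gaussian smoothing by Mobahi and Fisher [13]. Bounds on conditional covariances were integrated along the heat flow, to construct Lipschitz transport maps, by Kim and Milman [10] and by Mikulincer and Shenfeld [12]. The second variation of scalar distortion goes back to Fleischer [7], and the cube root law for cell widths to Panter and Dite [15].

We now fix the notation. The source $X$ takes values in $\mathbb R^k$, has distribution $F$, and satisfies $E\|X\|^2<\infty$. The noise $Z$ has the standard Gaussian distribution $G$, whose density for $k=1$ is $\phi$. The distribution of $W_a$ is $F_a$. A quantizer $Q$ is identified with its levels $(y_1,\dots,y_N)$ and maps each point to a nearest level. We write

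$$D(Q,F)=E\|X-Q(X)\|^2,\qquad D_N(F)=\min_Q D(Q,F).$$

A quantizer is *locally optimal* if it is a local minimum of the distortion as a function of the levels. For a positive density its levels are then distinct, and each is the centroid of its cell. Scalar levels are listed in increasing order, and the midpoints between neighbors are called thresholds.

A *schedule* is a finite sequence $1=a_0>a_1>\cdots$ ending at 0. Its *mesh* is its largest step. A *run* is a sequence of $N$-level quantizers $Q_n$ such that $Q_0$ is optimal for $G$, each $Q_n$ with $a_n>0$ is locally optimal for $F_{a_n}$, and

$$D(Q_{n+1},F_{a_{n+1}})\le D(Q_n,F_{a_{n+1}}).$$

The descent method is arbitrary, and the levels may jump. A method that stops at a saddle point must be continued until it reaches a local minimum. For $k=1$, the starting quantizer is the only locally optimal one for $G$ [7,9].

Let $L_N(F)$ be the limit, as $h\to0$, of the supremum of the final distortion over all runs with mesh at most $h$. Thus $L_N(F)\ge D_N(F)$ measures the worst outcome of the procedure. It will be compared with the following result ([3], [8, Theorem 6.2]).

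**Theorem 1.1.** Let $k=1$ and $E|X|^q<\infty$ for some $q>2$. If $f$ is the density of the absolutely continuous part of $F$, then

$$\lim_{N\to\infty}N^2D_N(F)=\frac1{12}\Big(\int f^{1/3}\Big)^3 .$$

Two elementary facts will also be used. First, if a ratio of densities $g_1/g_2$ is strictly decreasing on an interval, then the centroid of that interval is smaller under $g_1$ than under $g_2$. Second, for scalar $Z$ and $x\ge0$, the mean excess $E[Z-x\mid Z>x]$ is less than 1 and at most $2/(1+x)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

## II. DEVELOPMENT

Throughout this section $N$ is fixed. For $0<a<1$ put

$$t=\frac{a^2}{(1-a)^2},\qquad U=\frac X{\sqrt t},\qquad Y=\frac{W_a}a=U+Z,$$

and let $g$ be the density of $Y$. The time $t$ decreases from $\infty$ to 0 during a run. For a quantizer $Q$ that is locally optimal for $Y$, define

$$\xi=Y-Q(Y),\qquad D=E\|\xi\|^2,\qquad d=tD,\qquad J=E[\xi\cdot Z].$$

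By the centroid condition, $\xi$ is orthogonal to every function of $Q(Y)$. Hence $D=E[\xi\cdot Y]$ and $E[\xi\cdot v(Y)]=E[\xi\cdot(v(Y)-v(Q(Y)))]$. For any Lipschitz map $v$ it follows that

$$J=D-E[\xi\cdot U],\qquad E[\xi\cdot v(Y)]\le \mathrm{Lip}(v)\,D. \tag{1}$$

We will apply this to maps $v(u)=E[U\mid Y=u,\Omega]$, where $\Omega$ is an event determined by $X$. Differentiation shows that the Jacobian of such a map is the corresponding conditional covariance of $U$. Also, since $E\|Q(Y)\|^2\le E\|Y\|^2$, some level has norm at most $(E\|Y\|^2)^{1/2}$. Therefore

$$\|\xi\|\le\|Y\|+(E\|Y\|^2)^{1/2}. \tag{2}$$

The smooth function $z\mapsto E\min_i\|Y+z-y_i\|^2$ has a local minimum at 0. Its gradient is $2\int(u-Q(u))g(u-z)\,du$. Because $\nabla g(u)=-g(u)E[Z\mid Y=u]$, its Laplacian at 0 equals $2J$. Thus

$$J\ge0. \tag{3}$$

Now consider one step of a run, with $a=a_n$ and $h=a_n-a_{n+1}$. Since $W_{a_{n+1}}=W_a+h(X-Z)$, the descent condition gives

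$$D(Q_{n+1},F_{a_{n+1}})\le E\|W_a-Q_n(W_a)+h(X-Z)\|^2. \tag{4}$$

Suppose that $0<a<1$, and apply the preceding definitions to the levels of $Q_n$ divided by $a$. The right side of (4) becomes

$$a^2D\Big(1+\frac{2h}{1-a}\Big)-\frac{2ah}{1-a}J+h^2E\|X-Z\|^2 .$$

Divide by $(1-a+h)^2$. Since $d_n=D(Q_n,F_{a_n})/(1-a_n)^2$ and $dt/da=2a/(1-a)^3$, we obtain

$$d_{n+1}\le d_n-(t_n-t_{n+1})J_n+O(h^2). \tag{5}$$

As $D\le E\|Y\|^2$, the error is uniform over runs when $a$ stays in a compact subset of $(0,1)$.

Define $\bar d(t)$ in the same way as $L_N(F)$, but with the final distortion replaced by $d_n$ at the first index for which $t_n\le t$. By (4), a step of size $h$ increases the square root of the distortion by at most $h(E\|X-Z\|^2)^{1/2}$. Applying this near the two ends of the schedule yields

$$L_N(F)\le\liminf_{t\to0}\bar d(t),\qquad \limsup_{t\to\infty}\bar d(t)/t\le D_N(G). \tag{6}$$

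Let $b'=\kappa b+q$ on $[s_0,s_1]\subset(0,\infty)$, where $\kappa$ and $q$ are continuous and $b(s_1)\ge\bar d(s_1)$. Extend $b$ linearly to the left. Suppose that, for some $\eta>0$, we have $J\ge\kappa d+q$ whenever $d\le b+\eta$. Put $u_n=d_n-b(t_n)$ and $\Delta_n=t_n-t_{n+1}$. As long as $u_n\le\eta$, (5) gives

$$u_{n+1}\le(1-\kappa(t_n)\Delta_n)u_n+o(\Delta_n),$$

uniformly as the mesh tends to zero. On entering the interval we have $u_n\le o(1)$. By induction, $u_n\le o(1)$ throughout it, and so $\bar d(s_0)\le b(s_0)$.

In view of (3), the choice $\kappa=q=0$ shows that $\bar d$ is nondecreasing. Hence $L_N(F)\le\bar d(s)$ for all $s$, by (6). If $E[\xi\cdot U]\le\lambda(t)D+r(t)$, then (1) permits the choice $\kappa=(1-\lambda)/t$ and $q=-r$. In that case $(b/t)'=-(\lambda b/t+r)/t$. Solving this equation, letting $s_1\to\infty$ and using (6), we obtain the last part of the next theorem.

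**Theorem 2.1.** Let $E\|X\|^2<\infty$.

(a) Let $\kappa,q$ be continuous on $[s_0,s_1]\subset(0,\infty)$, let $b'=\kappa b+q$ with $b(s_1)\ge\bar d(s_1)$, and let $\eta>0$. Suppose that at each time in this interval, every locally optimal quantizer with $d\le b+\eta$ satisfies $J\ge\kappa d+q$. Then $\bar d(s_0)\le b(s_0)$.

(b) For every $s>0$, $L_N(F)\le\bar d(s)$.

(c) Let $\lambda,r\ge0$ be continuous, with $\lambda/t$ and $r/t$ integrable on $[s,\infty)$. If every locally optimal quantizer at every time $t\ge s$ satisfies $E[\xi\cdot U]\le\lambda(t)D+r(t)$, then

$$\bar d(s)\le s\exp\Big(\int_s^\infty\lambda\,\frac{dt}t\Big)\Big(D_N(G)+\int_s^\infty r\,\frac{dt}t\Big).$$

For lower bounds we need a way to confine the levels. Let $k=1$ and $X=M+Z'$, where $EM^2<\infty$ and $Z'$ is an independent standard Gaussian variable. Put $s_a=(a^2+(1-a)^2)^{1/2}$ and $\theta=(1-a)/s_a$. Then $W_a/s_a$ has the density $g_\theta$ of $\theta M+Z$, and $\theta$ increases from 0 to 1 during a run.

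The *force* on a level $y_i$ is the integral of $(y_i-u)g_\theta(u)$ over its cell. A *barrier* is a continuous family $\bar y(\theta)$, $0\le\theta\le1$, of strictly increasing $N$-tuples all of whose forces are positive.

Let $T_a$ be Lloyd's map for $F_a$, which replaces each level by the centroid of its cell. It extends continuously to tuples with repeated levels. It preserves the coordinatewise order, because a centroid increases with either endpoint of its cell. Given a barrier, put $\bar Q(a)=s_a\bar y(\theta)$. By compactness there is an $\eta>0$ such that

$$T_a\bar Q(a)\le\bar Q(a)-\eta\qquad(0\le a\le1). \tag{7}$$

For the Gaussian density, the likelihood ratio comparison of Section I gives $T_1(y+x)\le T_1y+x$ for any scalar shift $x\ge0$. If $x=\max_i(Q_0-\bar Q(1))_i$ were nonnegative, we would have

$$Q_0=T_1Q_0\le T_1(\bar Q(1)+x)\le\bar Q(1)+x-\eta,$$

contrary to the definition of $x$. Hence $Q_0\le\bar Q(1)$, and then $Q_0\le\bar Q(1)-\eta$ by (7).

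Take the mesh so small that each coordinate of $\bar Q$ changes by at most $\eta$ in a step. If $Q_n\le\bar Q(a_n)-\eta$, then $Q_n\le\bar Q(a_{n+1})$. Every Lloyd iterate of $Q_n$ for $F_{a_{n+1}}$ is therefore at most $\bar Q(a_{n+1})-\eta$, and so is every limit point of these iterates. Thus Lloyd's method never crosses the barrier.

Since Lloyd's method need not stop at a local minimum, we also exhibit a run below the barrier. For $n\ge1$, let $Q_n$ minimize $D(\cdot,F_{a_n})$ over nondecreasing tuples $y\le\bar Q(a_n)$. We allow levels at $-\infty$, so that this set is compact. A minimizer has distinct finite levels, since otherwise a wasted level could be put to use within the constraints. Lloyd's map preserves the constraint set and strictly lowers the distortion unless the tuple is fixed. Hence $Q_n=T_{a_n}Q_n\le\bar Q(a_n)-\eta$, and $Q_n$ is an unconstrained local minimum. The descent condition holds because $Q_{n-1}$ belongs to the constraint set. This proves the following.

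**Theorem 2.2.** Suppose that the scalar source $X=M+Z'$ admits a barrier $\bar y$. Then every schedule of sufficiently small mesh has a run whose final levels satisfy $y_i\le\bar y_i(1)$ for all $i$. The same inequalities hold if, starting from $Q_0$, each stage is computed by one or more Lloyd iterations or as a limit point of them.

## III. APPLICATIONS

Consider first a scalar source with $EX^6<\infty$ and variance $\sigma^2$. Let $f_t$ be the density of $X+\sqrt t\,Z$, and put

$$H(t)=\frac1{12}\Big(\int f_t^{1/3}\Big)^3,\qquad \gamma=\frac1{12}\Big(\int\phi^{1/3}\Big)^3 .$$

We will show that $N^2\bar d(t)$ cannot rise appreciably above $H(t)$ as $t$ decreases. The two estimates required are proved in the Appendix.

Fix $t_0>0$ and a small $\varepsilon>0$, and let $t_1=\varepsilon N/\log N$. Theorem A.1 and Theorem 2.1(c) give, as $N\to\infty$,

$$N^2\bar d(t_1)\le\big(t_1+\sigma^2+o(1)\big)\Big(\gamma+\frac{C\log N}N\Big)+o\Big(\frac{N^2}{t_1^2\log^2t_1}\Big)\le H(t_1)+C\varepsilon+o(1).$$

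Thus $N^2\bar d(t_1)\le H(t_1)+C_1\varepsilon$ for large $N$, where $C_1$ does not depend on $\varepsilon$.

Next apply Theorem A.2 with $K=\sup_{t\ge t_0}(H(t)+2)/t$, and define $b$ on $[t_0,t_1]$ by

$$N^2b(t)=H(t)+C_1\varepsilon+\int_t^{t_1}\mathcal E_N(s)\,ds .$$

The integral is at most $C\varepsilon+o(1)$. For small $\varepsilon$ and large $N$ we therefore have $N^2b\le H+1$. The inequality $d\le b+N^{-2}$ then implies $D\le KN^{-2}$, and hence $J\ge b'$ by Theorem A.2. Parts (a) and (b) of Theorem 2.1 yield

$$\limsup_{N\to\infty}N^2L_N(F)\le H(t_0)+C\varepsilon .$$

Let $\varepsilon\to0$ and then $t_0\to0$. The Gaussian smoothings $f_t$ converge almost everywhere to the density $f$ of the absolutely continuous part of $F$. For $t\le1$ and any Borel set $S$, Hölder's inequality and the moment assumption give

$$\int_Sf_t^{1/3}\le C\Big(\int_S(1+|x|)^{-3}dx\Big)^{2/3}.$$

Vitali's theorem now shows that $\int f_t^{1/3}\to\int f^{1/3}$. Theorem 1.1 supplies the matching lower bound, and we have reached the main result.

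**Theorem 3.1.** Let $k=1$ and $EX^6<\infty$, and let $f$ be the density of the absolutely continuous part of $F$. Then

$$\lim_{N\to\infty}N^2L_N(F)=\frac1{12}\Big(\int f^{1/3}\Big)^3 .$$

In particular, $L_N(F)/D_N(F)\to1$ unless $F$ is singular.

Neither the passage to large $N$ nor the sixth moment can be given up. In the examples that follow, $X=M+Z'$ and the constants are absolute. Observe that moving mass $p$ of $M$ from 0 to a point $x>0$ changes the force on a level $y_i$ by at most

$$p\,(x+2|y_i|+2), \tag{8}$$

uniformly in $\theta$.

Fix $N\ge2$. When $M=0$, the constant family $Q_0+1$ is a barrier, by the likelihood ratio comparison. Now let $M$ equal $R$ with probability $R^{-3/2}$, and 0 otherwise. By (8), the same family is a barrier for large $R$. The quantizers of Theorem 2.2 then have distortion at least $cR^{1/2}$, whereas levels at 0 and $R$ give distortion at most 1.

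The second example requires an estimate for the largest level of a Gaussian quantizer (compare [14]). Let $n=N-2\ge2$, let $z_1<\dots<z_n=\zeta$ be optimal for $G$, and put $\mu=1/(1+\zeta)$. We claim that

$$\mu^3\phi(\zeta)\ge cN^{-3}. \tag{9}$$

Any $n-1$ levels leave a gap of length at least $1/n$ in $[0,1]$. Inserting its midpoint shows that $D_{n-1}(G)-D_n(G)\ge cn^{-3}$. On the other hand, the last threshold $x$ of $(z_i)$ is nonnegative by uniqueness and symmetry, and so $\zeta-x\le2/(1+x)$. Deleting the last level costs at most

$$4(\zeta-x)^2P(Z>x)\le C\phi(x)(1+x)^{-3}\le C\mu^3\phi(\zeta).$$

This proves (9). In particular, $\zeta=O(\sqrt{\log N})$.

Suppose now that $M$ has mass $p/2$ at each of $\rho+R$ and $\rho+1.1R$, where $R>0$. Suppose that otherwise $M\le\rho$, and that $P(M=\rho)\ge p'>0$. Take $p=c_0p'N^{-3}$, where $c_0$ is a small absolute constant. Write $S=\theta R$, and measure all positions from $\theta\rho$. We will verify that

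$$\bar y_i=z_i+\mu\quad(i\le n),\qquad \bar y_{N-1}=\zeta+7\mu,\qquad \bar y_N=\bar y_{N-1}+2+1.1S$$

is a barrier. Its last two thresholds are $x=\zeta+4\mu$ and $x'=\bar y_{N-1}+1+0.55S$. The density $g_\theta$ is a mixture of unit Gaussians. Apart from those at $S$ and $1.1S$, their centers are nonpositive, and mass at least $p'$ is centered at 0.

The first $n$ cells lie in $(-\infty,x]$. We have $(\log g_\theta)'(u)=m(u)-u$, where $m(u)$, the conditional mean of the center, is nondecreasing. By (9),

$$m(x)\le\frac{p\,(x+1)}{p'\phi(x)}\le Cc_0\mu^2<\mu .$$

Thus $g_\theta(u)/\phi(u-\mu)$ is strictly decreasing on these cells. Under $\phi(u-\mu)$ their centroids are at most $z_i+\mu$, so their forces are positive.

For the cell $[x,x']$, extending the integral that defines the force to $[x,\infty)$ can only reduce it. A component with nonpositive center has its centroid on $[x,\infty)$ no further right than $x+2\mu=\bar y_{N-1}-\mu$. These components therefore contribute at least

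$$p'\mu P(Z>x)\ge cp'\mu^2\phi(\zeta).$$

The two remaining components contribute at least

$$-p\,(1+0.55S)\,P(Z\le\bar y_{N-1}+1-0.45S)\ge-Cp/\mu\ge-Cc_0p'\mu^2\phi(\zeta).$$

The total is positive if $c_0$ is small. Finally, on $[x',\infty)$ every component has centroid less than $\max(x',1.1S)+1\le\bar y_N$. Hence $\bar y$ is a barrier.

Let $R\ge\max(40,2\zeta+14)$. In the original coordinates, a quantizer below $\bar y(1)$ has at most one level beyond $\rho+R/2$. One of the two distant atoms of $M$ is then at least $R/20$ from every level, and the distortion is at least $cpR^2$.

Let $\Theta\ge0$ be continuous, with $\Theta(x)=o(x^6)$ as $x\to\infty$. We may assume that $\Theta(x)\ge x^5$. Start from $M=0$. At stage $j=1,2,\dots$, let $\rho$ be the largest atom and $p'$ half its mass. Move mass $p=c_0p'N^{-3}$ from 0, in equal parts, to $\rho+R$ and $\rho+1.1R$, where $R$ is determined by $pR^2=jN^{-2}$.

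As $N\to\infty$ with $j$ fixed, $R$ is proportional to $\sqrt N$, the product $pR^6$ is constant, and $pR\to0$. Moreover, $E\Theta(|x+Z'|)=o(x^6)$. We can therefore choose $N=N_j>N_{j-1}$ so that:

1. $p\le2^{-j-1}$ and $R\ge\max(40,2\zeta+14)$;
2. the new atoms contribute at most $2^{-j}$ to $E\Theta(|X|)$;
3. each force of each earlier barrier changes by less than $2^{-j}$ times its original minimum over $\theta$, which is possible by (8).

All these barriers remain barriers for the limiting distribution of $M$. With $N_j$ levels, the quantizers of Theorem 2.2 have distortion at least $cjN_j^{-2}$, while $D_N(F)=O(N^{-2})$ by Theorem 1.1. The two examples establish the following.

**Theorem 3.2.** (a) For each $N\ge2$, the ratio $L_N(F)/D_N(F)$ is unbounded over mixtures $F$ of two scalar Gaussian distributions of unit variance.

(b) Let $\Theta\ge0$ be continuous on $[0,\infty)$, with $\Theta(x)=o(x^6)$ as $x\to\infty$. There is a scalar source with a smooth positive density such that $E|X|^5<\infty$, $E\Theta(|X|)<\infty$, and

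$$\limsup_{N\to\infty}L_N(F)/D_N(F)=\infty .$$

Both failures also occur when the stages are computed by Lloyd's method, for every schedule whose mesh is sufficiently small in terms of $F$ and $N$.

We turn to vector sources. Let $R^2>E\|X\|^2$, and put $\Omega=\{\|X\|\le R\}$ and $\tau_R=E[\|X\|^2;\Omega^c]$. The map $v(u)=E[U\mid Y=u,\Omega]$ has norm at most $R/\sqrt t$ and Lipschitz constant at most $R^2/t$. Since $\xi$ is a function of $Y$, we have $E[\xi\cdot(U-v(Y));\Omega]=0$.

On $\Omega^c$ we have $\|U-v(Y)\|\le2\|U\|$. For $t\ge R^2$, (2) also gives there

$$E[\|\xi\|\mid X]\le\|U\|+3\sqrt k\le4\sqrt k\,\|X\|/R .$$

By (1), Theorem 2.1(c) applies with $s=R^2$, $\lambda=R^2/t$ and $r=8\sqrt k\,\tau_R/(R\sqrt t)$.

Suppose instead that $F$ has a smooth density $e^{-V}$, and that the eigenvalues of $\nabla^2V$ lie everywhere in $[\alpha,\beta]\subset(0,\infty)$. The Brascamp–Lieb inequality bounds the covariance of a strictly log-concave density by the mean inverse Hessian of its negative logarithm [6, Lemma 2]. Hence $\mathrm{Cov}(U\mid Y)$ has norm at most $1/(1+\alpha t)$. Taking this as $\lambda$, with $r=0$, gives $\bar d(s)\le(s+1/\alpha)D_N(G)$.

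Caffarelli's theorem ([4], [6, Theorem 1]) provides a $\sqrt\beta$-Lipschitz map carrying $F$ to $G$. Applying that map to optimal levels for $F$ shows that $D_N(G)\le\beta D_N(F)$. Theorem 2.1(b) now gives two bounds that hold for every dimension and every number of levels.

**Theorem 3.3.** (a) If $R>0$ and $E\|X\|^2<R^2$, then

$$L_N(F)\le eR^2D_N(G)+16e\sqrt k\;E[\|X\|^2;\|X\|>R].$$

Consequently $L_N(F)\to0$ for every source with a finite second moment.

(b) If $F$ has a smooth density $e^{-V}$ on $\mathbb R^k$ and the eigenvalues of $\nabla^2V$ lie everywhere in $[\alpha,\beta]\subset(0,\infty)$, then $L_N(F)\le(\beta/\alpha)D_N(F)$.

The factors $eR^2$ and $1/\alpha$ are squares of the Lipschitz constants obtained for heat flow transport maps in [10,12]. The procedure achieves these bounds without constructing a transport map.

## IV. CONCLUSION

With Gaussian noise, mean square distortion and sufficiently small steps, descent through local minima is asymptotically optimal for every nonsingular scalar source with a finite sixth moment. This moment condition is sharp, and exact optimality can fail for each $N\ge2$. For vector sources we have obtained upper bounds, but have not decided whether the procedure is asymptotically optimal. Other noises and distortion measures have not been treated.

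## APPENDIX

Here $k=1$ and $EX^6<\infty$. Translating the source and the quantizer together leaves $D$, $J$, $E[\xi U]$ and $H$ unchanged, so we assume $EX=0$. We write $\langle u\rangle=1+|u|$. Jensen's inequality gives

$$g(u)/\phi(u)=E\exp(uU-U^2/2)\ge e^{-\sigma^2/(2t)}. \tag{10}$$

**Theorem A.1.** There are a constant $C$ and a continuous function $r(t)=o(t^{-3}\log^{-2}t)$ as $t\to\infty$, both depending only on $F$, such that the following hold.

(a) For $t\ge C$, every locally optimal quantizer satisfies $E[\xi U]\le(\sigma^2/t+Ct^{-31/30})D+r(t)$.

(b) $H(t)\ge\gamma(t+\sigma^2)-o(1)$ as $t\to\infty$.

(c) $N^2D_N(G)\le\gamma+C(\log N)/N$ for $N\ge2$.

*Proof:* (a) Let $\Omega=\{|U|\le t^{-1/20}\}$, so that $P(\Omega^c)\le Ct^{-2.7}$. Put $v(u)=E[U\mid Y=u,\Omega]$ for $|u|\le\log t$, and extend $v$ continuously by constants. Then $|v|\le t^{-1/20}$, and for $|u|<\log t$,

$$0\le v'(u)\le\frac{E[U^2e^{uU-U^2/2};\Omega]}{E[e^{uU-U^2/2};\Omega]}\le\frac{\sigma^2}t\big(1+Ct^{-1/20}\log t\big).$$

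By (1), it remains to bound $E[\xi(U-v(Y))]$. By (2), $|\xi|\le|Y|+2$ for large $t$.

The event $\Omega\cap\{|Y|\le\log t\}$ contributes zero. The rest of $\Omega$ contributes $O(t^{-4})$, since there $|Z|>\log t-1$.

For $|x|\le\frac12\sqrt{\log t}$, the Cauchy–Schwarz inequality and (10) give

$$\int|u-Q(u)|\,\phi(u-x)\,du\le e^{x^2/2}\Big(\int(u-Q(u))^2\phi(u)\,du\Big)^{1/2}\le Ct^{1/8}\sqrt D .$$

The event $\{t^{-1/20}<|U|\le\frac12\sqrt{\log t}\}$ therefore contributes at most

$$Ct^{-5/2}\sqrt D\le Ct^{-5/4}D+Ct^{-15/4}.$$

The remaining event contributes at most

$$CE\big[U^2;|U|>\tfrac12\sqrt{\log t}\,\big]\le Ct^{-3}(\log t)^{-2}E[X^6;|X|>\sqrt t\,].$$

The terms not containing $D$ add up to $o(t^{-3}\log^{-2}t)$, and we take for $r$ a continuous majorant of the same order.

(b) Insert $e^x\ge1+x+x^2/2+x^3/6$ in the identity in (10). This gives

$$g(u)/\phi(u)\ge1+\frac{\sigma^2}{2t}(u^2-1)-C\langle u\rangle^3t^{-3/2}.$$

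Take cube roots for $|u|\le\log t$ and integrate against $\phi^{1/3}$, which is proportional to a Gaussian density of variance 3. We obtain

$$\int g^{1/3}\ge\Big(1+\frac{\sigma^2}{3t}-Ct^{-3/2}\Big)\int\phi^{1/3}.$$

The assertion follows because $H(t)=t(\int g^{1/3})^3/12$.

(c) Divide the line into $N$ intervals on each of which $\int\phi^{1/3}=\delta=(12\gamma)^{1/3}/N$. By log-concavity, $\phi(u)^{1/3}/\int_u^\infty\phi^{1/3}$ is increasing. Together with symmetry, this shows that $\max\phi/\min\phi\le(1+1/j)^3$ on an interval having at least $j\ge1$ intervals on each side. A level at its midpoint gives distortion at most $(1+1/j)^3\delta^3/12$ there.

For large $N$, an end interval $[x,\infty)$ with a level at $x$ contributes at most $2\phi(x)/x^3\le C\delta^3$. The total is at most $(N+C\log N)\delta^3/12$. ∎

**Theorem A.2.** Fix $t_0>0$. On $[t_0,\infty)$ the function $H$ is continuously differentiable and $H(t)/t$ is bounded. Given $K>0$, there are, for all large $N$, continuous functions $\mathcal E_N\ge0$ such that every locally optimal $N$-level quantizer with $D\le KN^{-2}$ at a time $t\in[t_0,N]$ satisfies

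$$N^2J\ge H'(t)-\mathcal E_N(t).$$

Moreover, uniformly for $t_0\le s\le N$,

$$\int_{t_0}^s\mathcal E_N(t)\,dt\le Cs\,\frac{\log N}N+o(1)\qquad(N\to\infty).$$

The constant depends only on $F$, $t_0$ and $K$.

*Proof:* All estimates below are uniform in $t\ge t_0$.

*Step 1: the density.* Put $\ell=\log g$ and $B=\ell''+2$. Conditionally on $Y=u$, the variable $Z$ has mean $-\ell'$, variance $B-1$ and third central moment $-B'$. By (10),

$$E[e^{Z^2/2}\mid Y=u]=\frac1{\sqrt{2\pi}\,g(u)}\le Ce^{u^2/2}.$$

Hence $E[|Z|^3;|Z|>2\langle u\rangle\mid Y=u]\le C$. Splitting the moments at $|Z|=2\langle u\rangle$ gives

$$|\ell'|\le C\langle u\rangle,\qquad 1\le B\le C\langle u\rangle^2,\qquad|\ell''|\le B,\qquad|B'|\le C\langle u\rangle B. \tag{11}$$

Let $\psi(z)=(1+z^2)^3\phi(z)$ and $\Psi(u)=E\psi(u-U)$. We have $B+\ell'^2=E[1+Z^2\mid Y=u]$. Jensen's inequality, followed by Markov's inequality for $P(|U|>|u|/2)$, gives

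$$(B+\ell'^2)\,g^{1/3}\le\Psi^{1/3}\le C\langle u\rangle^{-2}. \tag{12}$$

In particular, the quantities

$$A=\int g^{1/3},\qquad I=-\int\ell''g^{1/3}=\frac13\int\ell'^2g^{1/3}\ge0$$

are bounded and continuous in $t$, and $H=tA^3/12$. The bound (12) also justifies differentiation under the integral sign. From $\partial_tf_t=f_t''/2$ we find

$$\frac d{dt}\int f_t^{1/3}=\frac{t^{-2/3}}6\int(\ell''+\ell'^2)g^{1/3}=\frac{t^{-2/3}I}3,$$

and therefore $H'=A^2I/12$.

*Step 2: the cell widths.* At the threshold $x$ between $y_i$ and $y_{i+1}$, define $\delta(x)=(y_{i+1}-y_i)g(x)^{1/3}$. Consider a cell $[y-\alpha,y+\beta]$ with level $y$ and left endpoint $x$, allowing $\beta=\infty$. Suppose that $\langle x\rangle\alpha$ is smaller than a suitable constant. The centroid condition reads

$$\int_0^\alpha s\,g(y-s)\,ds=\int_0^\beta s\,g(y+s)\,ds .$$

By (11), $g$ varies by a factor of at most 2 on $[x,x+3\alpha]$. This forces $\beta\le2\alpha$. Taylor expansion now gives

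$$\tfrac12(\beta^2-\alpha^2)+\tfrac13\ell'(y)(\alpha^3+\beta^3)=O(\langle x\rangle^2\alpha^4).$$

Thus, up to errors $O(\langle x\rangle^2\alpha^2)$, the ratio $\beta/\alpha$ equals $1-\frac23\ell'(y)\alpha$, while $(g(y+\beta)/g(x))^{1/3}$ equals $1+\frac23\ell'(y)\alpha$. The first order terms cancel in the product, so

$$|\log\delta(y+\beta)-\log\delta(x)|\le C\langle x\rangle^2\alpha^2. \tag{13}$$

Since $g\ge c$ on $[-3,3]$ and $D\le KN^{-2}$, any subinterval of $[-3,3]$ without a level has length $O(N^{-2/3})$. Summing (13) shows that the values of $\delta(x)$ at thresholds in $[-2,2]$ are comparable. Fix a threshold $x_*\in[-1,1]$ and put $\delta=\delta(x_*)$. The cells meeting $[-1,1]$ extend at least $c\delta$ on each side of their levels. Hence $D\ge c\delta^2$, and so $\delta\le C/N$.

Define

$$\omega(u)=\langle u\rangle N^{-1}\phi(u)^{-1/3},$$

and choose $\Lambda>0$ so that $\omega(\Lambda)=\varepsilon_0$, a small constant. Then $\Lambda^2\sim6\log N$.

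Move to the right from $x_*$, one cell at a time. Suppose that the current threshold satisfies $x\le\Lambda$ and $\delta(x)\le2\delta$. By (10), $\langle x\rangle\alpha\le C\omega(x)\le C\varepsilon_0$. So (13) applies, and $\omega$ varies by a bounded factor across the cell. Summing over the cells crossed so far, we find at the next threshold $x'$ that

$$|\log(\delta(x')/\delta)|\le C\int_{-1}^{x'}\langle u\rangle\,\omega(u)\,du\le C\omega(x')\le C\varepsilon_0 .$$

These constants do not depend on $\varepsilon_0$, so the induction continues if $\varepsilon_0$ is small. The same argument applies to the left.

It follows that every cell meeting $[-\Lambda,\Lambda]$ is bounded. For every point $u$ of such a cell, both distances from the level to the endpoints are

$$\tfrac12\,\delta\,g(u)^{-1/3}\big(1+O(\omega(u))\big). \tag{14}$$

The length of the cell is at most $C\omega(u)/\langle u\rangle$, and hence at most $C\varepsilon_0/\Lambda$. We fix $\varepsilon_0$ so that this is at most $1/(4\Lambda)$.

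*Step 3: the lower bound on $J$.* Let $\Gamma=\{u:\Lambda-3/\Lambda\le|u|\le\Lambda\}$, and define

$$\mathcal R(t)=\int_{|u|\le\Lambda}\omega Bg^{1/3}+\Lambda^2\int_\Gamma g^{1/3}+\int_{|u|>\Lambda}Bg^{1/3}.$$

This function is continuous by (12), and it does not depend on the quantizer. Denote the cells by $S_i=[x_{i-1},x_i]$. By (14), $\delta=\int_{S_i}g^{1/3}(1+O(\omega))$ for each cell meeting $[-\Lambda,\Lambda]$. There are at most $N$ such cells, so

$$A-C\mathcal R\le N\delta\le C. \tag{15}$$

Write $J=\sum J_i$, where $J_i=-\int_{S_i}(u-y_i)\ell'(u)g(u)\,du$. The centroid condition allows us to replace $\ell'(u)$ by $\ell'(u)-\ell'(y_i)$. For cells meeting $[-\Lambda,\Lambda]$, (11) and (14) then give

$$J_i=\frac{\delta^2}{12}\int_{S_i}\big(-\ell''+O(\omega B)\big)g^{1/3}. \tag{16}$$

We have no description of the other cells, and we control them through local optimality. Put $b_i=g(x_i)(y_{i+1}-y_i)$, with $b_0=b_N=0$. Integration by parts gives $J_i=P(Y\in S_i)-(b_{i-1}+b_i)/2$. Half the second derivative of the distortion in a direction $(w_i)$ is

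$$\sum P(Y\in S_i)w_i^2-\frac14\sum b_i(w_i+w_{i+1})^2=\sum J_iw_i^2+\frac14\sum b_i(w_{i+1}-w_i)^2 .$$

This is nonnegative at a local minimum. Consequently

$$J\ge\sum J_i(1-w_i^2)-\frac14\sum b_i(w_{i+1}-w_i)^2. \tag{17}$$

Take $w_i=w(y_i)$, where $w(u)=0$ for $|u|\le\Lambda-2/\Lambda$, $w(u)=1$ for $|u|\ge\Lambda-1/\Lambda$, and $w$ is linear on the two intervening intervals. Cells with $w_i<1$ lie in $[-\Lambda,\Lambda]$. Cells meeting $\{|u|\le\Lambda-3/\Lambda\}$ have $w_i=0$. By (11) and (16), the first sum in (17) is at least $\delta^2(I-C\mathcal R)/12$.

If $w_i\ne w_{i+1}$, then $S_i\subset\Gamma$, and

$$b_i(w_{i+1}-w_i)^2\le\Lambda^2\delta(x_i)^3\le C\Lambda^2\delta^2\int_{S_i}g^{1/3}.$$

The second sum is therefore at most $C\delta^2\mathcal R$. Using (15), and the fact that $A$ and $I$ are bounded and nonnegative, we conclude that

$$N^2J\ge\frac{A^2I}{12}-C\mathcal R=H'(t)-C\mathcal R(t).$$

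We take $\mathcal E_N=C\mathcal R$.

*Step 4: the integral of the error.* Put $\Psi_1(u)=E[\psi(u-U);|U|>1/\Lambda]$. For large $N$,

$$g\le e\phi+\Psi_1\quad(|u|\le\Lambda),\qquad\Psi\le\psi(|u|-1/\Lambda)+\Psi_1\quad(|u|>\Lambda).$$

Insert these bounds in $\mathcal R$, using (12) in its last integral and the subadditivity of the cube root. We have $\omega\phi^{1/3}=\langle u\rangle/N$ and $\phi(\Lambda)^{1/3}\le C\Lambda/N$. Also,

$$\int_{-\Lambda}^\Lambda B=\ell'(\Lambda)-\ell'(-\Lambda)+4\Lambda\le C\Lambda .$$

Hence each of the three terms not containing $\Psi_1$ is at most $C\Lambda^2/N$. Since $B\le C\Lambda^2$ on $[-\Lambda,\Lambda]$ and $\omega\ge c$ on $\Gamma$, it follows that

$$\mathcal R(t)\le\frac{C\Lambda^2}N+C\int\Psi_1^{1/3}\,d\nu, \tag{18}$$

where $\nu$ has density $\Lambda^2\omega$ on $[-\Lambda,\Lambda]$ and density 1 elsewhere. The definition of $\omega$ gives $\nu([-\Lambda,\Lambda])\le C\Lambda$, and

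$$\nu([-\Lambda/2,\Lambda/2])\le C\Lambda^3e^{-\Lambda^2/8},\qquad\int_{|u|\ge\Lambda/2}|u|^{-7/3}d\nu\le C\Lambda^{-4/3}. \tag{19}$$

Let $\tau(x)=E[X^6;|X|\ge x\sqrt{t_0}\,]$, which tends to zero as $x\to\infty$. The substitution $v=X/\sqrt t$ yields

$$\int_{t_0}^\infty t^2\Psi_1(u)\,dt\le2\int_{|v|>1/\Lambda}\tau(|v|)\,|v|^{-7}\psi(u-v)\,dv .$$

The right side is at most $C\Lambda^6$ for every $u$. For $|u|\ge\Lambda/2$, splitting the integral at $|v|=|u|/2$ bounds it by

$$C\Lambda^6\sup_{|z|\ge|u|/2}\psi(z)+C\tau(\Lambda/4)|u|^{-7}=o(1)\,|u|^{-7},$$

uniformly in $u$. By Hölder's inequality,

$$\int_{t_0}^N\Psi_1^{1/3}dt\le\Big(\log\frac N{t_0}\Big)^{2/3}\Big(\int_{t_0}^\infty t^2\Psi_1\,dt\Big)^{1/3}.$$

The first factor is at most $C\Lambda^{4/3}$. Integrating with respect to $\nu$ and using (19), we obtain

$$\int_{t_0}^N\!\int\Psi_1^{1/3}\,d\nu\,dt\le C\Lambda^{4/3}\Big(\Lambda^5e^{-\Lambda^2/8}+o(1)\,\Lambda^{-4/3}\Big)=o(1).$$

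Together with (18), this completes the proof. ∎
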